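\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
\textbf{Every compact subset of $(0,1)$ is an identified set\\ for partial correlation under probit dropout}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}
We list all identified sets of a partial correlation under three semiparametric mechanisms for data missing not at random. They are $\{0\}$ and the nonempty compact subsets of $(0,1)$ and of $(-1,0)$, Cantor sets included. We also classify the identified sets of the sensitivity parameter, and determine which shapes remain possible when the errors have light tails.

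\section{Introduction}

This paper determines what the observed data can reveal about a partial correlation $\rho$ when dropout follows a probit model and depends on the unobserved outcome. The question arises from \citet{GdL}, who studied changes in brain structure and cognition in a cohort with heavy dropout. In their three missing data mechanisms, the regression error is a multiple of a normal dropout propensity plus an independent term whose law is arbitrary. The correlation $\gamma$ between error and propensity serves as a sensitivity parameter, and confidence intervals for $\rho$ are united over an interval of values of $\gamma$. They leave identifiability aside. We ask which sets can occur as the identified set of $\rho$ or of $\gamma$, that is, as the set of all values compatible with the law of the observed data.

Identification has been studied in models on either side of this one. With normal errors, the model is that of \citet{Heckman} and its parameters are identified \citep{MDG}; \citet{Song} gives minimax rates for its slopes. With both error laws unspecified, the slopes are in general only partially identified \citep{HH}, and nonlinearity of the selection equation can restore point identification \citep{PZ,KL}. These results do not describe the identified set when the propensity is normal and the remaining error is arbitrary.

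We first show, by a short argument, that $\gamma$ and $\rho$ are identified whenever the covariates predict dropout. Otherwise, the problem is to find the scales at which a truncated normal law is a convolution factor of the law of the complete case errors. For an untruncated normal factor these scales always form an interval. Our main result is that after truncation they can form \emph{any} compact set containing zero. This leads to a complete list of the identified sets of $\rho$ and $\gamma$. The tails of the errors decide how complicated the set of scales can be. Sub-Gaussian tails allow exactly the square summable sets. Apart from a sequence of exceptional dropout rates, an everywhere finite moment generating function allows exactly the compact sets with no nonzero accumulation point, and exponential tails allow every compact set.

Sections~\ref{s:pc} and~\ref{s:mdm} fix the parameter and the mechanisms. The identification results are stated in Section~\ref{s:id}. Section~\ref{s:inf} gives an uncertainty region that converges to the identified set, and Section~\ref{s:disc} discusses related work and limitations. The appendices contain the proofs.

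\section{Partial correlation}\label{s:pc}

Consider $X_1,\ldots,X_p$ with finite variances, and put $\bs X_{-1}=(1,X_2,\ldots,X_p)$ and $\bs X_{-12}=(1,X_3,\ldots,X_p)$. We assume that $\E\bs X_{-1}^T\bs X_{-1}$ is nonsingular. Write the linear projections as
\[
X_1=\bs X_{-1}\bs\beta+\xi_1,\qquad X_2=\bs X_{-12}\bs\alpha+\xi_2,
\]
with $\sigma_j^2=\var(\xi_j)>0$. If $\beta_2$ is the coefficient of $X_2$, the partial correlation of $X_1$ and $X_2$ given the other variables equals
\[
\rho=\frac{\beta_2}{\sqrt{\beta_2^2+\sigma_1^2/\sigma_2^2}}.
\]

\section{Missing data mechanisms (MDM)}\label{s:mdm}

In each mechanism of \citet{GdL}, the variables $X_3,\ldots,X_p$ are always observed and
\[
\xi_1=\tau\eta+\epsilon,\qquad \tau=\gamma\sigma_1,\qquad Z=\mathbf 1\{\eta>u(\bs X_{-1})\}.
\]
Here $Z$ indicates that $X_1$ is observed, $\eta\sim\mathcal N(0,1)$, $\E\epsilon=0$, and $\eta,\epsilon,\bs X_{-1}$ are independent. We call $u(\cdot)$ the \emph{threshold}.

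\medskip\noindent\textbf{MDM A.} The threshold is $-\bs X_{-1}\bs\delta$, and $X_2$ is always observed.

\noindent\textbf{MDM B.} The threshold is $-\bs X_{-12}\bs\delta$, and $X_2$ is observed exactly when $Z=1$. The error $\xi_2$ is independent of $(\bs X_{-12},\eta)$.

\noindent\textbf{MDM C.} The threshold is $-\bs X_{-12}\bs\delta$, and $X_2$ has its own response indicator $Z_2=\mathbf 1\{\eta_2>\tilde u\}$, where $\tilde u=-\bs X_{-12}\bs\delta_2$. Further, $\xi_2=\tau_2\eta_2+\epsilon_2$ with $\tau_2=\gamma_2\sigma_2$, $\eta_2\sim\mathcal N(0,1)$ and $\E\epsilon_2=0$. The variables $\eta,\epsilon,\eta_2,\epsilon_2,\bs X_{-12}$ are independent.

\medskip
A \emph{structure} is a choice of all parameters and laws in a given mechanism. Two structures are \emph{compatible} if they give the same law of the observed data. The \emph{identified set} of a parameter consists of its values in the structures compatible with the true one.

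Let $T_u$ be a standard normal variable conditioned to exceed $u$. Its mean is the inverse Mills ratio $\lambda(u)=\phi(u)/\Phi(-u)$. Its variance is $1-k(u)$, where $k(u)=\lambda(u)\{\lambda(u)-u\}\in(0,1)$. Its moment generating function is the entire function
\[
M_u(z)=e^{z^2/2}\,\Phi(z-u)/\Phi(-u).
\]
We call $u$ \emph{regular} if $M_u$ has no zero on the imaginary axis, that is, if $-u$ is not the real part of a complex zero of $\Phi$. These real parts are positive, tend to infinity, and begin with $1.916$, $3.079$, $3.938$ \citep[\S7.13(ii)]{DLMF}. Thus every $u\ge0$ is regular, and the exceptional dropout rates $\Phi(u)$ are about $2.8\%$, $0.10\%$, $0.004\%$, and so on.

\section{Identification}\label{s:id}

\subsection{Reduction to a convolution problem}

Let $\nu_\tau$ be the law of $\tau T_u$. The \emph{scale set} of a law $F$ on $\R$ is
\[
S_u(F)=\{\tau\in\R:\ F=\nu_\tau*G\text{ for some probability law }G\}.
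\]
It contains $0$, is unchanged by translation of $F$, and is multiplied by $c$ when $F$ is rescaled by $c$. The property $\tau\in S_u(F)$ is preserved by mixing such laws and by convolving with any law. If $F$ has variance $v$, then $S_u(F)$ is compact (Lemma~\ref{l:closed}) and its elements satisfy $\tau^2\le v/\{1-k(u)\}$.

\begin{theorem}\label{t:red}
Assume MDM A, B or C.
\begin{enumerate}
\item[(a)] If the threshold is not almost surely constant, then $\gamma$ and $\rho$ are identified.
\item[(b)] Let the threshold be a constant $u$, and let $F$ be the law of $\xi_1$ given $Z=1$, with variance $v$. The identified set of $\tau$ is $S_u(F)$. Those of $\gamma$ and $\rho$ are its images under
\begin{equation}\label{e:maps}
\gamma(\tau)=\frac{\tau}{\sqrt{v+k(u)\tau^2}},\qquad
\rho(\tau)=\frac{\beta_2}{\sqrt{\beta_2^2+\{v+k(u)\tau^2\}/\sigma_2^2}}.
\end{equation}
\item[(c)] Under MDM C, $\gamma_2$ is identified whenever $\rho\ne0$.
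\end{enumerate}
\end{theorem}

\noindent See Appendix~\ref{a:A} for the proof. Part (c) rests on the identity
\begin{equation}\label{e:shadow}
\E(X_1\mid\bs X_{-12},Z=1,Z_2=1)-\E(X_1\mid\bs X_{-12},Z=1,Z_2=0)=\beta_2\tau_2\{\lambda(\tilde u)+\lambda(-\tilde u)\}.
\end{equation}
It uses the values of $X_1$ for which $X_2$ is missing, which the estimator of \citet{GdL} leaves out. Here $X_1$ acts as an instrument for the missingness of $X_2$, in the spirit of \citet{DH}.

\subsection{Identified sets at a given dropout rate}

For a compact set $K\ni0$, let $v_u(K)$ be the infimum of the variances of the laws $F$ with $S_u(F)\supseteq K$. No smaller variance is possible when $S_u(F)=K$. The next theorem shows that every larger variance is. We say that $F$ has an \emph{exponential moment} if $\int e^{c|x|}dF<\infty$ for some $c>0$.

\begin{theorem}\label{t:main}
Let $u\in\R$, and let $K\subset\R$ be a compact set containing $0$.
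\begin{enumerate}
\item[(a)] We have $v_u(K)\le v_u([-1,1])\max_{\tau\in K}\tau^2<\infty$. If $u>0$, the scale set of the Laplace law with variance $2/u^2$ contains $[-1,1]$.
\item[(b)] For every $v>v_u(K)$ there is a law $F$ with variance $v$ and $S_u(F)=K$. In the metric $\int(1+|x|)^2\,d|F-F'|$, such laws form a dense $G_\delta$ subset of the laws with variance $v$ and $S_u(F)\supseteq K$.
\item[(c)] Let $u$ be regular. Suppose that some law with an exponential moment has variance less than $v$ and scale set containing $K$. Then $F$ in (b) can be chosen with an exponential moment.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{a:A}. Taking $v=1$ and inverting $\gamma(\tau)$ in \eqref{e:maps} gives the following.

\begin{corollary}\label{c:rate}
Let $\gamma_u=\{v_u([-1,1])+k(u)\}^{-1/2}>0$. Every compact subset of $(-\gamma_u,\gamma_u)$ containing $0$ is the identified set of $\gamma$ for a structure with dropout rate $\Phi(u)$. For $u>0$ we have $\gamma_u\ge u/\sqrt{2+u^2}$.
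\end{corollary}

\subsection{Identified sets under MDM A, B and C}

When the dropout rate is free, the list of identified sets is explicit.

\begin{theorem}\label{t:list}
Fix any one of the three mechanisms.
\begin{enumerate}
\item[(a)] A set is the identified set of $\rho$ for some structure if and only if it is $\{0\}$, or a nonempty compact subset of $(0,1)$, or a nonempty compact subset of $(-1,0)$.
\item[(b)] A set is the identified set of $\gamma$ for some structure if and only if it is a single point of $[-1,1]$, or $\{0,1\}$, or $\{-1,0\}$, or a compact subset of $(-1,1)$ containing $0$.
\end{enumerate}
Each of these sets occurs for a structure in which all variables have an exponential moment.
\end{theorem}

Theorem~\ref{t:red}(a) uses the assumption that $\epsilon$ has the same law at all covariate values. Without that assumption, arbitrary compact sets also arise when the covariates predict dropout, and the sign of $\rho$ can be lost.

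\begin{corollary}\label{c:het}
In MDM A, require only that $\eta$ be independent of $(\epsilon,\bs X_{-1})$ and that $\E(\epsilon\mid\bs X_{-1})=0$. Then every nonempty compact subset of $(-1,1)$ is the identified set of $\rho$ for a structure with binary $X_2$ and a nonconstant threshold.
\end{corollary}

\noindent Both results are proved in Appendix~\ref{a:A}.

\subsection{Identified sets under tail conditions}

\begin{theorem}\label{t:tails}
Let $u$ be regular, and let $K$ be a compact set containing $0$.
\begin{enumerate}
\item[(a)] $K=S_u(F)$ for some $F$ with $\int e^{cx^2}dF<\infty$ for some $c>0$ if and only if $\sum_{\tau\in K}\tau^2<\infty$.
\item[(b)] $K=S_u(F)$ for some $F$ with $\int e^{c|x|}dF<\infty$ for all $c>0$ if and only if $K$ has no nonzero accumulation point.
\item[(c)] $K=S_u(F)$ for some $F$ with an exponential moment, with no further condition on $K$.
\end{enumerate}
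If $u$ is not regular, then (a) still holds but (c) fails: the scale set of a law with an exponential moment has no nonzero accumulation point.
\end{theorem}

\begin{corollary}\label{c:two}
If the threshold is constant and the true $\epsilon$ is normal or bounded, then the identified set of $\tau$ consists of $0$ and the true value. The identified set of $\rho$ consists of the true value and the value $\rho(0)$ obtained by ignoring the selection on $X_1$.
\end{corollary}

\noindent The proofs are in Appendix~\ref{a:B}. The law $F$ and the error $\epsilon$ always belong to the same tail classes in Theorem~\ref{t:tails}, since $T_u$ is sub-Gaussian. By Theorem~\ref{t:main}(b) with $K=\{0,\tau\}$, the two-point set in the corollary is also the generic one among laws compatible with a given $\tau\neq0$.

\section{Inference}\label{s:inf}

The identified set can be recovered from data whatever its shape. Take a random sample of size $N$ from MDM A with a constant threshold, and let $n$ be the number of complete cases. Put $\widehat u=-\Phi^{-1}(n/N)$. From the complete case least squares fit, let $\widehat\beta_2$ be the slope, $\widehat F$ the empirical law of the residuals, and $\widehat v$ their variance. Let $\widehat\sigma_2^2$ be the residual variance of $X_2$ in the full sample. Inserting these estimates in \eqref{e:maps} defines $\widehat\rho(\tau)$.

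Let $\widehat S$ consist of the $\tau$ with $\tau^2\le1+\widehat v/\{1-k(\widehat u)\}$ that belong to $S_{\widehat u}(F')$ for some $F'$ within L\'evy distance $N^{-1/4}$ of $\widehat F$. The slowly vanishing tolerance is the device of \citet{CHT}. Define
\[
\mathrm{UR}=\bigcup_{\tau\in\widehat S}\big[\widehat\rho(\tau)-N^{-1/4},\ \widehat\rho(\tau)+N^{-1/4}\big].
\]

\begin{theorem}\label{t:inf}
Under MDM A with a constant threshold and finite fourth moments, $\mathrm{UR}$ contains the identified set of $\rho$ with probability tending to one. Its Hausdorff distance from that set tends to zero in probability.
\end{theorem}

\noindent The proof is in Appendix~\ref{a:B}.

\section{Discussion}\label{s:disc}

Uniting confidence intervals over a range of $\gamma$, as in \citet{GdL}, targets an interval of values of $\rho$. So does adding confidence limits to two estimated bounds, as in \citet{VGKM}. Theorem~\ref{t:list} shows that the model itself gives no reason to expect an interval. Under a constant threshold, the value $\gamma=0$ always belongs to the identified set, in line with \citet{Mol}. The other values are restricted through the exact normality of $\eta$ and its independence from $\epsilon$. An analyst who regards these assumptions as approximations still has good reason to vary $\gamma$ over an interval.

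Theorems~\ref{t:main} and~\ref{t:tails} belong to the arithmetic of probability laws \citep{LO}, where zeros of transforms are a classical obstruction to factorization. The closest question we know of concerns the decomposability semigroup of \citet{Urbanik}. This is the set of $c$ for which the law of $cX$ is a factor of the law of $X$ itself; see \citet{Ilj} and \citet{NR} for realization results. In our problem the factor is fixed in advance, and the scale set need not be a semigroup.

The laws in Theorem~\ref{t:main}(b) come from duality and a category argument, so they are not explicit. We have not computed $v_u(K)$, treated the boundary case $v=v_u(K)$, or classified the sets in Theorem~\ref{t:tails}(b) and (c) at the exceptional dropout rates. Theorem~\ref{t:inf} is a pointwise statement and gives no rate.

\appendix
\section{}\label{a:A}

\textbf{Facts about $\Phi$.} We use two standard facts, stated for $\operatorname{erfc}$ in \citet[\S7.12(i), \S7.13(ii)]{DLMF}.
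\begin{enumerate}
\item[(F1)] $\Phi(-z)=z^{-1}\phi(z)\{1+O(|z|^{-2})\}$ as $z\to\infty$ in $|\arg z|\le2\pi/3$.
\item[(F2)] The zeros of $\Phi$ are $\zeta_j$ and $\bar\zeta_j$, $j\ge1$, where $\re\zeta_j>0$ and $\zeta_j\sim(1+i)\sqrt{2\pi j}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{t:red}]
The threshold is identified by the conditional response probability. Among complete cases with $\bs X_{-1}=x$, the variable $X_1$ is distributed as $x\bs\beta+\tau T_{u(x)}+\epsilon$, with independent terms. Its mean and variance are
\begin{equation}\label{e:mv}
x\bs\beta+\tau\lambda(u(x))\quad\text{and}\quad\sigma_1^2-k(u(x))\tau^2>0 .
\end{equation}

Under A the law of $\bs X_{-1}$ is observed. Under B it is identified, since $X_2$ and $Z$ are independent given $\bs X_{-12}$. In both cases $\sigma_2$ is identified, and restriction to complete cases preserves the null sets of $\bs X_{-1}$. Under C it preserves those of $\bs X_{-12}$, and the complete case variance of $X_2$ given $\bs X_{-12}$ is $\sigma_2^2-k(\tilde u)\tau_2^2>0$. In every mechanism, therefore, the complete case design is nonsingular, and a nonconstant threshold remains nonconstant among complete cases.

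Under C, the conditional mean of $\xi_1$ is the same in both terms of \eqref{e:shadow}. That of $\xi_2$ is $\tau_2\lambda(\tilde u)$ in the first term and $-\tau_2\lambda(-\tilde u)$ in the second. This proves \eqref{e:shadow}. We show below that $\beta_2$ is identified. If $\beta_2\ne0$, then \eqref{e:shadow} identifies $\tau_2$, and the conditional variance of $X_2$ identifies $\sigma_2$, which gives (c). If $\beta_2=0$, then $\rho=0$. It remains to find the compatible values of $(\beta_2,\tau,\sigma_1)$.

\textbf{Nonconstant threshold.} Let $\tau$ and $\tau'$ come from compatible structures. Choose two covariate values, with thresholds $u_0\ne u_1$, at which the two structures give the same conditional laws. Near the origin, divide the characteristic function at one covariate value by that at the other. The law of $\epsilon$ cancels. With $h(y)=\log\Phi(y-u_1)-\log\Phi(y-u_0)$, analytic continuation then shows that $h(\tau s)-h(\tau's)$ is linear in $s\in\R$. By (F1), $h(y)=o(1/y)$ as $y\to\infty$, while
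\[
h(y)=(u_1-u_0)y-\tfrac12(u_1^2-u_0^2)+\frac{u_1-u_0}{y}+O(y^{-2}),\qquad y\to-\infty .
\]
If $\tau\ne0$, let $\tau s\to-\infty$ and compare the coefficients of $1/s$. This gives $\tau'=\tau$, and the same argument applies if $\tau'\ne0$. Hence $\tau$ is identified, and \eqref{e:mv} identifies $\bs\beta$ and $\sigma_1$.

\textbf{Constant threshold.} Now \eqref{e:mv} identifies all slopes, so $F$ is identified up to translation. Any compatible structure has $\tau'\in S_u(F)$ and $\sigma_1'^2=v+k(u)\tau'^2$. Conversely, let $F=\nu_{\tau'}*G$. Then $G$ has finite variance. Replace $\tau$ by $\tau'$, give $\epsilon$ the centred version of $G$, and add the mean of $G$ to the intercept. The observed law does not change.
\end{proof}

When $u$ is fixed we write $T,M,k,S$ for $T_u,M_u,k(u),S_u$.

\begin{lemma}\label{l:closed}
If $F_j\to F$ weakly, $u_j\to u$, $\tau_j\to\tau$ and $\tau_j\in S_{u_j}(F_j)$, then $\tau\in S_u(F)$.
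\end{lemma}

\begin{proof}
Write $R_j=\tau_jT_{u_j}+Y_j$ with $R_j\sim F_j$ and independent summands. The $Y_j$ are tight, being differences of tight sequences. Pass to a weakly convergent subsequence.
\end{proof}

Call a zero $z$ of $M$ \emph{solitary} if the line $\R z$ contains no other zero of $M$. Note that $M$ has no real zeros.

\begin{lemma}\label{l:sol}
All but finitely many zeros of $M$ are solitary. The number of solitary zeros in $|z|\le r$ is asymptotic to $r^2/(2\pi)$.
\end{lemma}

\begin{proof}
We have $M(z)=0$ if and only if $\Phi(u-z)=1$. By (F1), for large $z$ in the right half-plane, $\Phi(u-z)$ has a logarithm
\[
\Lambda(z)=-\tfrac12(z-u)^2-\log(z-u)+b(z)
\]
with $b$ analytic and bounded. By Cauchy's estimate, $zb'(z)$ is bounded for large $z=re^{i\vartheta}$ with $|\vartheta|\le\pi/3$. Hence, uniformly in such $\vartheta$,
\[
r^3\frac{\partial}{\partial r}\frac{\re\Lambda(z)}{r^2}=\re\{z\Lambda'(z)-2\Lambda(z)\}=-ur\cos\vartheta+2\log r+O(1).
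\]
Beyond some radius $r_0$ this is negative if $u>0$ and positive if $u\le0$. Since $\re\Lambda=0$ at a zero of $M$, each ray in the region $\{r>r_0,\ |\vartheta|\le\pi/3\}$ carries at most one zero. By (F2), only finitely many zeros lie outside this region, and each of them shares a line with at most one zero inside. The count also follows from (F2).
\end{proof}

For a polynomial $P$, let $D_\tau P$ be the unique polynomial with $\nu_\tau*D_\tau P=P$. Explicitly, $D_\tau P=\sum_jc_j(-\tau)^jP^{(j)}$, where $1/M(z)=\sum_jc_jz^j$. Thus $D_\tau P(x)$ is a polynomial in $(\tau,x)$, and $D_0P=P$. The key step is that positivity of these deconvolutions on $K$ does not force positivity at any other scale.

\begin{lemma}\label{l:poly}
Let $K\ni0$ be compact and $\tau_0\notin K$. There are a polynomial $P$ of even degree $d$ and a constant $c>0$ such that
\begin{equation}\label{e:pos}
D_\tau P(x)\ge c(1+x^d)\qquad(\tau\in K,\ x\in\R)
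\end{equation}
and $D_{\tau_0}P(0)<0$.
\end{lemma}

\begin{proof}
For even $d$ and large $C$, the polynomial $x^d+C$ satisfies \eqref{e:pos}. It is therefore enough to find $P$ with $D_\tau P(x)\ge0$ on $K\times\R$ and $D_{\tau_0}P(0)<0$. We can then add a small multiple of $x^d+C$ with $d>\deg P$. Suppose that no such $P$ exists.

\textbf{A representing measure.} The polynomials $(\tau,x)\mapsto D_\tau P(x)$ form a subspace of $\R[\tau,x]$. The functional that sends this polynomial to $D_{\tau_0}P(0)$ is well defined, because $D_0P=P$. By assumption it is nonnegative on elements that are nonnegative on $K\times\R$. Every polynomial is dominated on $K\times\R$ by an element of the subspace. By the M.~Riesz extension theorem, the functional extends to $\R[\tau,x]$ with the same positivity property. By Haviland's theorem, such a functional is integration against a positive measure $\mu$ on the closed set $K\times\R$; see \citet[Chapter~1]{Schm} for these tools. For $P(x)=(-x)^m$, the polynomial $D_\tau P(x)$ is the $m$th derivative of $e^{-sx}/M(\tau s)$ at $s=0$. So at $s=0$,
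\begin{equation}\label{e:der}
\int\frac{\partial^m}{\partial s^m}\frac{e^{-sx}}{M(\tau s)}\,\mu(d\tau,dx)=\frac{\partial^m}{\partial s^m}\frac1{M(\tau_0s)},\qquad m=0,1,\ldots
\end{equation}

\textbf{Exponential moments of $\mu$.} We continue \eqref{e:der} along the real axis, adapting the Pringsheim--Landau argument. Call $s_0\in\R$ \emph{good} if all $a_m=\int|x|^me^{-s_0x}d\mu/m!$ are finite and \eqref{e:der} holds at $s_0$. The origin is good.

Fix $A>0$. Let $b_j(\tau)$ be the Taylor coefficients of $s\mapsto1/M(\tau s)$ at $s_0$. Since $M>0$ on $\R$, Cauchy's estimate gives $B\ge1$ such that $b_0(\tau)\ge1/B$ and $|b_j(\tau)|\le B^{j+1}$ for all $|s_0|\le A$ and $\tau\in K\cup\{\tau_0\}$. Let $s_0\in[-A,A]$ be good. For even $m$, isolating the term containing $x^m$ in \eqref{e:der} gives
\[
a_m\le B^2\Big(B^m+\sum_{j=1}^mB^ja_{m-j}\Big).
\]
For odd $m$, the Cauchy--Schwarz inequality gives $a_m^2\le2a_{m-1}a_{m+1}$, so that $a_mr^m\le a_{m-1}r^{m-1}+a_{m+1}r^{m+1}$ for any $r>0$. Take $r=1/(12B^3)$ and put $\Sigma_l=\sum_{m\le2l}a_mr^m$. Then
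\[
\Sigma_l\le3\sum_{m\le2l,\ m\text{ even}}a_mr^m\le3B^2(2+2Br\Sigma_l)=6B^2+\tfrac12\Sigma_l .
\]
Letting $l\to\infty$ shows that $\int e^{r|x|-s_0x}d\mu\le12B^2$. Hence
\[
\Psi(s)=\int\frac{e^{-sx}}{M(\tau s)}\,\mu(d\tau,dx)
\]
is analytic in $|s-s_0|<r$ and may be differentiated there under the integral. By \eqref{e:der} it equals $1/M(\tau_0s)$ in this disc, so every real point of the disc is good. As $r$ depends only on $A$, all of $[-A,A]$ is good. Since $A$ is arbitrary, $\int e^{A|x|}d\mu<\infty$ for all $A$.

\textbf{Contradiction.} It follows that $\Psi$ is analytic on the open set
\[
\Omega=\{s\in\mathbb C:\ M(\tau s)\ne0\text{ for all }\tau\in K\},
\]
and $\Psi(s)M(\tau_0s)=1$ near $0$. Any line through $0$ that avoids the zeros of $M$ lies in $\Omega$, so the identity holds along it. Only countably many lines are excluded, so by continuity the identity holds throughout $\Omega$. Let $z$ be a solitary zero. Since $\tau_0\notin K$, the point $s=z/\tau_0$ belongs to $\Omega$. But $M(\tau_0s)=0$, a contradiction.
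\end{proof}

We next turn this polynomial into a probability density. Two integrations by parts give $M(z)=-\lambda(u)e^{uz}/z+O(|z|^{-2})$ in every vertical strip. For regular $u$ there is therefore $\theta_0>0$ such that
\begin{equation}\label{e:strip}
|1/M(z)|\le C(1+|z|)\qquad\text{for }|\re z|\le3\theta_0 .
\end{equation}
Given $\bar\tau>0$, call $\theta$ \emph{admissible} if $\theta=0$, or if $u$ is regular and $0<\theta\le\theta_0/\bar\tau$. Put $\omega(x)=(1+|x|)^2e^{\theta|x|}$, and note that $\omega(x+y)\le\omega(x)\omega(y)$.

\begin{lemma}\label{l:dens}
Let $K\subseteq[-\bar\tau,\bar\tau]$ be compact with $0\in K$, let $\tau_0\in[-\bar\tau,\bar\tau]\setminus K$, and let $\theta$ be admissible. There is a law $F_1$ with $\int\omega\,dF_1<\infty$, $K\subseteq S(F_1)$ and $\tau_0\notin S(F_1)$.
\end{lemma}

\begin{proof}
For $|\tau|\le\bar\tau$, define a real function $\kappa_\tau$ by $\int e^{ity}\kappa_\tau(y)dy=\chi(t)/M(i\tau t)$, with the following choices of $\chi$ and of a weight $w$ depending on $L\ge1$.
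\begin{itemize}
\item If $\theta=0$, let $\chi$ be real, even and smooth, with $\chi(0)=1$ and with support so small that no $M(i\tau t)$ vanishes on it. The $\kappa_\tau$ are Schwartz functions, uniformly in $\tau$. Put $w(x)=(1+x^2/L^2)^{-d-2}$.
\item If $\theta>0$, let $\chi(t)=e^{-t^2/2}$. Shifting the inversion contour and using \eqref{e:strip} gives $|\kappa_\tau(y)|\le Ce^{-3\theta|y|}$, uniformly in $\tau$. Put $w=e^{-V}$ with $V(x)=2\theta\sqrt{L^2+x^2}$.
\end{itemize}
Here $d$ is the degree of the polynomial $P$ of Lemma~\ref{l:poly}. Let $\tilde P$ be the polynomial with $\kappa_0*\tilde P=P$; it has the same leading term as $P$. Since $\nu_\tau*\kappa_\tau=\kappa_0$, we have $\kappa_\tau*\tilde P=D_\tau P$. Define
\[
g_\tau=\kappa_\tau*(\tilde Pw).
\]
These functions are continuous, $\int\omega|g_\tau|<\infty$, and $\nu_\tau*g_\tau=g_0$. We claim that for large $L$, $g_\tau>0$ everywhere for all $\tau\in K$, while $g_{\tau_0}(0)<0$.

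If $\theta=0$, then $|w(x-y)/w(x)-1|\le C|y|(1+y^2)^{d+2}/L$. Hence $g_\tau(x)/w(x)=D_\tau P(x)+O((1+x^d)/L)$ uniformly in $\tau$ and $x$, and the claim follows from Lemma~\ref{l:poly}.

If $\theta>0$, then $|V'|\le2\theta$ and $|V''|\le2\theta/L$, so $|w(x-y)/w(x)-e^{V'(x)y}|\le\theta y^2e^{2\theta|y|}/L$. Hence, uniformly,
\[
\frac{g_\tau(x)}{w(x)}=P_{\tau,V'(x)}(x)+O\Big(\frac{1+x^d}L\Big),\qquad
P_{\tau,s}(x)=\int\kappa_\tau(y)e^{sy}\tilde P(x-y)\,dy .
\]
The coefficients of the polynomial $P_{\tau,s}$ are bounded and Lipschitz in $s\in[-2\theta,2\theta]$, uniformly in $\tau$. Its leading coefficient is that of $P$ times $e^{s^2/2}/M(\tau s)$, and so is bounded below by a positive constant. Thus $P_{\tau,s}(x)\ge c'(1+x^d)$ for $|x|\ge x_0$, where $c'>0$ and $x_0$ do not depend on $\tau,s,L$. For $|x|\le x_0$ we have $V'(x)=O(1/L)$, and $P_{\tau,0}=D_\tau P$. The claim follows again.

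Let $F_1$ have density $g_0/\int g_0$. Then $K\subseteq S(F_1)$. If $F_1=\nu_{\tau_0}*G$, the Fourier transforms of $G$ and $g_{\tau_0}/\int g_0$ agree outside the discrete zero set of $M(i\tau_0t)$, and hence everywhere. This is impossible, because $g_{\tau_0}$ is negative near $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\textbf{Part (a).} Lemma~\ref{l:dens} with $K=[-1,1]$ and $\bar\tau=\tau_0=2$ shows that $v_u([-1,1])<\infty$. The inequality follows by rescaling.

Now let $0<\tau\le u$. The density of $\tau(T-u)$ on $[0,\infty)$ is $ce^{-x}q(x)$, where $c>0$ and
\[
q(x)=\exp\{-(u/\tau-1)x-x^2/(2\tau^2)\}.
\]
The function $q$ is the survival function of a law $H$ on $(0,\infty)$. Its renewal measure $U=\sum_{j\ge0}H^{*j}$ satisfies $U*q=1$ on $[0,\infty)$. So the convolution of $ce^{-x}q(x)$ with the positive measure $c^{-1}e^{-x}U(dx)$ is the standard exponential density, and that measure must have mass one. The scale set of the standard exponential law therefore contains $[0,u]$. The Laplace law in (a) is that of $(E_1-E_2)/u$ for independent standard exponentials $E_1,E_2$, so its scale set contains $[-1,1]$.

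\textbf{Parts (b) and (c).} Choose $F_0$ with $S(F_0)\supseteq K$ and variance $v_0<v$, and with an exponential moment in case (c). Put $\bar\tau=\sqrt{v/(1-k)}$. For (b) take $\theta=0$. For (c) take an admissible $\theta>0$ with $\int\omega\,dF_0<\infty$.

Let $\mathcal F$ consist of the laws $F$ with variance $v$, $\int\omega\,dF<\infty$ and $S(F)\supseteq K$. Give it the metric $\int\omega\,d|F-F'|$. It is complete by Lemma~\ref{l:closed}, and it contains $F_0*\mathcal N(0,v-v_0)$. Every $F\in\mathcal F$ has $S(F)\subseteq[-\bar\tau,\bar\tau]$.

For each $\tau_0\in[-\bar\tau,\bar\tau]\setminus K$, take $F_1$ from Lemma~\ref{l:dens} and a compact neighbourhood $J$ of $\tau_0$ disjoint from $S(F_1)$. Countably many such $J$ cover $[-\bar\tau,\bar\tau]\setminus K$. The sets
\[
O_J=\{F\in\mathcal F:\ S(F)\cap J=\emptyset\}
\]
are open by Lemma~\ref{l:closed}, and their intersection is $\{F\in\mathcal F:S(F)=K\}$. By Baire's theorem it suffices to show that each $O_J$ is dense.

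We do this by placing a small copy of $F_1$ far out in the tail. Fix $F\in\mathcal F$ and a small $a>0$, and translate $F_0$ and $F_1$ to have the same mean as $F$. Put
\[
F^{(j)}=(1-p_j)\{(1-q_j)F+q_jF_0\}+p_jF_1(\,\cdot-j),\qquad p_j=a/\omega(j).
\]
If $v_1$ is the variance of $F_1$, then $F^{(j)}$ has variance $v$ when
\[
q_j=\frac{p_j\{v_1-v+(1-p_j)j^2\}}{(1-p_j)(v-v_0)}.
\]
For large $j$ we have $0<q_j\le2a/(v-v_0)<1$. Then $F^{(j)}\in\mathcal F$, and its distance from $F$ is at most $Ca$, with $C$ independent of $a$ and $j$. We show that $F^{(j)}\in O_J$ for all large $j$.

Otherwise, along a subsequence, $F^{(j)}=\nu_{\tau_j}*G_j$ with $\tau_j\to\tau\in J$. Define the measures
\[
\tilde F_j=p_j^{-1}F^{(j)}(\,\cdot+j),\qquad\tilde G_j=p_j^{-1}G_j(\,\cdot+j).
\]
For each fixed $A$ we have $\omega(j)\,(F+F_0)([j-A,j+A])\to0$. Hence $\tilde F_j\to F_1$ vaguely.

If $Y\sim G_j$ is independent of $T$, then $\omega(Y)\le C\omega(Y+\tau_jT)$ on the event $\{T\le u+1\}$. So $\int\omega\,dG_j$ is bounded in $j$. Since $\omega(j)\le\omega(x)\omega(x-j)$,
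\[
\int\omega^{-1}d\tilde G_j\le a^{-1}\int\omega\,dG_j
\]
is bounded too. Along a further subsequence, $\omega^{-1}\tilde G_j$ converges to $\omega^{-1}G$ against continuous functions vanishing at infinity, for some positive measure $G$.

Let $\psi$ be continuous with compact support. As $T$ is sub-Gaussian, the functions $\omega(x)\E\psi(x+\tau_jT)$ vanish at infinity and converge uniformly to $\omega(x)\E\psi(x+\tau T)$. Passing to the limit in $\tilde F_j=\nu_{\tau_j}*\tilde G_j$ gives $\int\psi\,dF_1=\int\E\psi(x+\tau T)\,G(dx)$. Thus $F_1=\nu_\tau*G$, and $G$ has mass one. This contradicts $J\cap S(F_1)=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:list}]
\textbf{Necessity.} By Theorem~\ref{t:red}, each identified set is a single point or the image under \eqref{e:maps} of a compact set containing $0$. The function $\rho(\tau)$ has the sign of $\beta_2$ and modulus less than one. If the threshold is constant and a compatible structure has $|\gamma|=1$, then $\epsilon=0$ in that structure. Corollary~\ref{c:two}, whose proof does not use the present theorem, then gives $\{0,1\}$ or $\{-1,0\}$.

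\textbf{Sufficiency.} Take independent standard normal covariates, so that $\sigma_2=1$, and under C take $\gamma_2=0$. Single points arise from a nonconstant threshold and normal, possibly degenerate, $\epsilon$. The sets $\{0,1\}$ and $\{-1,0\}$ arise from a constant threshold and $\epsilon=0$.

For a compact set $\mathcal R\subset(0,1)$ with maximum $\rho_+$, put
\[
\beta_2=\frac{\rho_+}{\sqrt{1-\rho_+^2}},\qquad
K=\Big\{\tau\ge0:\ 1+k(u)\tau^2=\frac{r^{-2}-1}{\rho_+^{-2}-1}\text{ for some }r\in\mathcal R\Big\}.
\]
For a compact set $\Gamma\subset(-1,1)$ containing $0$, put $K=\{g/\sqrt{1-k(u)g^2}:g\in\Gamma\}$.

Theorem~\ref{t:main}(a) implies $1-k(u)\le2/u^2$ for $u>0$. In both cases, therefore, $K$ is compact, contains $0$, and stays bounded as $u\to\infty$. For large $u$, a Laplace law with variance less than one has scale set containing $K$. Since $u>0$ is regular, Theorem~\ref{t:main}(c) gives a centred law $F$ with variance one, an exponential moment and $S_u(F)=K$. Take the constant threshold $u$, $\tau=0$ and $\epsilon\sim F$. By \eqref{e:maps} the identified set is $\mathcal R$, or $\Gamma$, respectively. For subsets of $(-1,0)$, change the sign of $\beta_2$.
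\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:het}]
Let $X_2$ be uniform on $\{0,1\}$, and let the other covariates be independent of everything else. Use the threshold $u_j$ when $X_2=j$, where $u_1>u_0=2$. Let $K\subseteq[0,1]$ be compact with $0\in K$. Since $v_{u_j}(K)\le1/2$, there are centred laws $F_j$ with variance one and $S_{u_j}(F_j)=K$. Take $\tau=0$ and $X_1=bX_2+\epsilon$, where $\epsilon\sim F_j$ given $X_2=j$.

Every compatible structure has $\tau\in K$. Its conditional means and variances force
\[
\beta_2=b-\tau\{\lambda(u_1)-\lambda(u_0)\},\qquad
\sigma_1^2=1+\tfrac12\{k(u_0)+k(u_1)\}\tau^2,\qquad\sigma_2^2=\tfrac14 .
\]
Conversely, each $\tau\in K$ is compatible. Use the centred cofactors of $F_0$ and $F_1$ as the conditional laws of $\epsilon$, and absorb their two means in the intercept and $\beta_2$.

The displayed formulas define a continuous function $\rho(\tau)$ on $[0,1]$ that does not depend on $K$. Given a nonempty compact $\mathcal R\subset(-1,1)$, choose $b$ with $\rho(0)=\max\mathcal R$. Then choose $u_1$ so large that $\rho(1)<\min\mathcal R$. For $K=\{\tau\in[0,1]:\rho(\tau)\in\mathcal R\}$, the intermediate value theorem gives $\rho(K)=\mathcal R$.
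\end{proof}

\section{}\label{a:B}

Fix a solitary zero $z_*$ of $M$. Suppose that $F$ has an entire moment generating function $\Psi_F$ and that $F=\nu_\tau*G$. Then $G$ has one too, so
\begin{equation}\label{e:zero}
\Psi_F(z/\tau)=0\qquad\text{whenever }M(z)=0\text{ and }\tau\in S(F)\setminus\{0\}.
\end{equation}
The point of the next lemma is that the constant $C$ does not grow with the number of scales.

\begin{lemma}\label{l:block}
Let $u$ be regular. There is $C<\infty$ such that for every nonempty finite set $K\subset[-1,1]\setminus\{0\}$, some law $F_K$ has the following properties:
\begin{enumerate}
\item[(i)] $K\subseteq S(F_K)$ and $\int e^{\theta_0|x|}dF_K\le C$;
\item[(ii)] its moment generating function is entire, and vanishes on $\R z_*$ only at the points $z_*/\tau$, $\tau\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the positivity argument in the proof of Lemma~\ref{l:dens} with $\bar\tau=1$, $\theta=\theta_0$ and $P=\tilde P=1$. It gives a function $w(x)=\exp(-2\theta_0\sqrt{L^2+x^2})$ with $\kappa_\tau*w>0$ for all $|\tau|\le1$. This $w$ does not depend on $K$.

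Let $Q$ be the convolution of $\mathcal N(0,1/2)$ with all $\nu_\tau$, $\tau\in K$. Let $q_\tau$ be the density of the same convolution with $\nu_\tau$ omitted. Define $\kappa$ by
\[
\int e^{sy}\kappa(y)\,dy=e^{s^2/4}\Big/\prod_{\tau\in K}M(\tau s),\qquad|\re s|<3\theta_0 .
\]
By \eqref{e:strip}, $|\kappa(y)|\le C_Ke^{-3\theta_0|y|}$. Put $g=\kappa*w$. Then $q_\tau*g=\kappa_\tau*w>0$ and $Q*g=\phi*w$. By dominated convergence,
\[
g(x)/w(x)\to e^{\theta_0^2}\Big/\prod_{\tau\in K}M(\pm2\theta_0\tau)>0\qquad\text{as }x\to\pm\infty .
\]
So $g>0$ outside some interval $[-a,a]$. Let $g_A=g\mathbf 1_{[-A,A]}$ for $A\ge a+2$.

The density $q_\tau$ is positive and log-concave, and has all exponential moments. Hence it is eventually decreasing, and $q_\tau(y)/q_\tau(y-1)\to0$ as $y\to\infty$. There is thus $y_0$, independent of $A$, such that for $y\ge y_0$ and $\tau\in K$,
\[
(q_\tau*g_A)(y)\ge q_\tau(y-a-1)\int_{a+1}^{a+2}g-q_\tau(y-a)\int_{-a}^a|g|>0 .
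\]
The same argument applies for $y\le-y_0$, after enlarging $y_0$. On $[-y_0,y_0]$, the function $q_\tau*g_A$ converges uniformly to $q_\tau*g>0$ as $A\to\infty$. So for large $A$, all the $q_\tau*g_A$ are positive everywhere, and so is $Q*g_A$. Moreover, $\int e^{\theta_0|x|}|Q*g_A-\phi*w|\,dx\to0$. Fix a large $A$.

Add point masses $c_0>0$ at $0$ and $c_1>0$ at $1$ to $g_A$, convolve with $Q$, and normalize. Call the result $F_K$. For small $c_0,c_1$ it satisfies (i) with
\[
C=1+\int e^{\theta_0|x|}(\phi*w)(x)\,dx\Big/\int w(x)\,dx .
\]
Its moment generating function is a constant times
\[
e^{s^2/4}\prod_{\tau\in K}M(\tau s)\cdot\Big\{\int e^{sx}g_A(x)\,dx+c_0+c_1e^s\Big\},
\]
which is entire. Consider the real pairs $(c_0,c_1)$ for which the last factor vanishes at $s=tz_*$, $t\in\R$. If $e^{tz_*}\notin\R$, there is exactly one such pair, and it depends smoothly on $t$. For each of the countably many other $t$, the pairs lie on a line. All these pairs together form a Lebesgue null set in the plane. Choosing $(c_0,c_1)$ outside it gives (ii), because $z_*$ is solitary.
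\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tails}]
\textbf{Part (a), for any $u$.} If $\int e^{cx^2}dF<\infty$, then $\log|\Psi_F(s)|\le C(1+|s|^2)$. By Jensen's formula, $\Psi_F$ has at most $C'r^2$ zeros in $|s|\le r$ for $r\ge1$. The zeros $z/\tau$ in \eqref{e:zero} with $z$ solitary are distinct for distinct pairs $(z,\tau)$. By Lemma~\ref{l:sol}, each nonzero $\tau\in S(F)$ contributes asymptotically $\tau^2r^2/(2\pi)$ of them. Hence $\sum\tau^2\le2\pi C'$ over every finite subset of $S(F)$.

Conversely, suppose that $\sum_{\tau\in K}\tau^2<\infty$. Let $F$ be the law of $\sum_{\tau\in K}\tau\{T^{(\tau)}-\lambda(u)\}$, with independent copies $T^{(\tau)}$ of $T$. Clearly $K\subseteq S(F)$. For real $s$ we have $(\log M)''(s)=\var(T_{u-s})<1$. Therefore $\Psi_F(s)\le\exp(s^2\sum\tau^2/2)$, and $F$ is sub-Gaussian. The product $\Psi_F(s)=\prod_{\tau\in K}e^{-\lambda(u)\tau s}M(\tau s)$ converges absolutely on $\mathbb C$, so it vanishes only where a factor does. If $0\ne\tau'\in S(F)$, then \eqref{e:zero} gives $M(\tau z_*/\tau')=0$ for some $\tau\in K$. Since $z_*$ is solitary, $\tau'=\tau$.

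\textbf{Part (b).} Necessity follows from \eqref{e:zero}, since the zeros of $\Psi_F$ are isolated. For sufficiency, rescale so that $K\subseteq[-1,1]$. The sets $K_m=\{\tau\in K:2^{-m-1}<|\tau|\le2^{-m}\}$, $m\ge0$, are finite. For the nonempty ones, take independent $R_m\sim F_{2^mK_m}$ from Lemma~\ref{l:block}. Let $F$ be the law of
\[
\sum_m2^{-m}(R_m-\E R_m).
\]
By (i), the series converges in $L^2$ and $K\subseteq S(F)$. The moment generating function of the $m$th term is entire. By (i), it equals $1+O(4^{-m}|s|^2)$ for $|s|\le2^{m-1}\theta_0$, uniformly in $m$. So the product of these functions converges absolutely and locally uniformly on $\mathbb C$. The partial sums therefore have bounded exponential moments of every order, and the product equals $\Psi_F$. By (ii), its zeros on $\R z_*$ are among the points $z_*/\tau$, $\tau\in K\setminus\{0\}$. Now \eqref{e:zero} gives $S(F)\subseteq K$.

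\textbf{Part (c).} Lemma~\ref{l:dens} with $\bar\tau=\tau_0>\max_K|\tau|$ and $\theta>0$ gives a law with an exponential moment and scale set containing $K$. Apply Theorem~\ref{t:main}(c) with any larger variance.

\textbf{Exceptional $u$.} Let $M(ib)=0$ with $b$ real. The characteristic function of $F$ vanishes at $b/\tau$ for every nonzero $\tau\in S(F)$. If $F$ has an exponential moment, this function is analytic on $\R$, so its real zeros are isolated.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:two}]
Here $\Psi_F(s)=M(\tau s)\E e^{s\epsilon}$. Suppose that $\tau'\in S(F)\setminus\{0,\tau\}$. For each solitary zero $z$ we have $M(\tau z/\tau')\ne0$, so \eqref{e:zero} shows that $\E e^{s\epsilon}$ vanishes at $z/\tau'$. By Lemma~\ref{l:sol}, it then has at least $cr^2$ zeros in $|s|\le r$ for some $c>0$ and all large $r$. But it has no zeros if $\epsilon$ is normal, and $O(r)$ zeros by Jensen's formula if $\epsilon$ is bounded. Hence $S(F)=\{0,\tau\}$, and Theorem~\ref{t:red}(b) applies.
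\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:inf}]
Centre $F$, which does not change $S_u(F)$. Among complete cases, the centred errors are independent draws from $F$, independent of the covariates. The estimators $\widehat u,\widehat\beta_2,\widehat v,\widehat\sigma_2^2$ are therefore $\sqrt N$-consistent, and
\begin{equation}\label{e:unif}
\widehat\rho(\tau)-\rho(\tau)=O_p(N^{-1/2})\quad\text{uniformly for bounded }\tau .
\end{equation}
The mean squared difference $\Delta$ between residuals and centred errors is $O_p(1/N)$. By Markov's inequality, their empirical laws are within L\'evy distance $\Delta^{1/3}$. The empirical law of the errors is within $O_p(N^{-1/2})$ of $F$. So $\widehat F$ is within $O_p(N^{-1/3})$ of $F$.

Let $\tau\in S_u(F)$, with cofactor $G$. The convolution of $G$ with the law of $\tau T_{\widehat u}$ is within total variation distance $O_p(N^{-1/2})$ of $F$, uniformly in $\tau$ and $G$. Thus $S_u(F)\subseteq\widehat S$ with probability tending to one, and \eqref{e:unif} gives the coverage statement.

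Now fix $a>0$. By Lemma~\ref{l:closed} and compactness, if $(u',F')$ is close enough to $(u,F)$, then every $\tau\in S_{u'}(F')$ with $\tau^2\le2+v/(1-k)$ lies within $a$ of $S_u(F)$. So $\widehat S$ lies within $a$ of $S_u(F)$ with probability tending to one. Together with \eqref{e:unif} and the continuity of $\rho(\tau)$, this proves the Hausdorff convergence.
\end{proof}

\end{document}
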